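\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{conjecture}{Conjecture}[section]

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Gb}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\fore}{\mathsf{ForErr}}
\newcommand{\trend}{\mathsf{TrendErr}}
\newcommand{\rs}{\mathsf{r}_{\mathrm{stat}}}
\newcommand{\rp}{\mathsf{r}_{\mathrm{poly}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\title{Pooling $N$ Time Series: The Statistical and Computational Limits of Forecasting in the mSSA Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

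\begin{abstract}
Multivariate Singular Spectrum Analysis (mSSA) rests on the idea that related time series are easier to forecast together. We determine how much easier. Consider $N$ series of length $T$ whose trends have rank $R$ and share an unknown linear recurrence of order $k$, observed in stationary noise. Up to logarithmic factors, the minimax mean squared error of one-step trend forecasts is
\[
\frac{R}{T}+\frac{Rk}{NT}.
\]
We give a polynomial-time algorithm with error
\[
\frac{R}{T}+\frac{Rk}{NT}+\frac{k}{T\sqrt N}.
\]
Assuming the bipartite planted clique conjecture, no polynomial-time algorithm improves this by a polynomial factor when $k\le R\sqrt T$. For bounded rank, pooling therefore divides the cost of learning the dynamics by $N$ in principle, but only by $\sqrt N$ in polynomial time. The noise may be correlated over time and across series. If it is autoregressive with $p$ coefficients per series, the observations themselves can be forecast at an additional cost of $p/T$. The previous guarantee for this model had order $\mathrm{poly}(R,k,p)/\sqrt{NT}$ and required balanced spectra and subspace inclusion. We need neither condition, nor any separation of frequencies. Our main tool is an online notch filter whose cumulative error is controlled by an energy identity.
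\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
A common way to forecast many related series is to extract their shared trends and seasonalities and then fit an autoregressive (AR) model to what remains. Agarwal, Alomar and Shah~\cite{mssa} analyzed the first step, using mSSA, under a spatio-temporal factor model. Alomar, Dahleh, Mann and Shah~\cite{samossa} analyzed both steps together. With $R$ factors, each of temporal rank $G$, and independent $\mathrm{AR}(p)$ noises, their algorithm SAMoSSA has forecasting error
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{R^3G^3p^3}{T}+\frac{R^4G^4p^2}{\sqrt{NT}}\Big),\qquad N\le T.
\end{equation}
This bound assumes that the nonzero singular values of the stacked Page matrix are all large (balanced spectra). It also assumes that the test period shows no behavior absent from the training period (subspace inclusion).

The bound suggests that $N$ series are worth a factor $\sqrt N$, but it comes with no lower bound. Three questions remain.
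(i) What is the best possible error in this model?
(ii) What is the best error in polynomial time? The trade-off between statistics and computation is raised in~\cite{mssa}.
(iii) Do the answers persist without the spectral conditions, and when the noise processes interact? Interacting noise is left open in~\cite{samossa}.
We answer all three. The lower bound for (ii) is conditional on a published hardness conjecture, and everything else is unconditional.

\medskip
\noindent{\bf Setup.}
We observe, one step at a time,
\[
y(t)=f(t)+x(t)\in\Rb^N,\qquad t=1,\dots,2T.
\]
The deterministic trend $f$ stays in an $R$-dimensional subspace and obeys a linear recurrence of order $k$. The noise $x$ is stationary. The subspace, the recurrence and the noise law are unknown.

\medskip
\noindent{\bf Goal.}
For each $t\in\{T+1,\dots,2T\}$, we forecast $f(t)$ and $y(t)$ from $y(1),\dots,y(t-1)$. The forecaster may update its model as test observations arrive, whereas SAMoSSA fits once at time $T$. Updating is what allows us to drop subspace inclusion.

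\medskip
\noindent{\bf Contributions.}
Define
\[
\rs=\frac RT+\frac{Rk}{NT},\qquad \rp=\rs+\frac{k}{T\sqrt N}.
\]

\noindent\textit{(a) An efficient forecaster.}
Theorem~\ref{thm:poly} gives error $\tilde O(\rp+p/T)$ in polynomial time. It allows $N>T$ and vector AR noise, and it depends only logarithmically on the size of the trend. For $N\ge (k/R)^2$ and $N\ge k$, the error is $\tilde O((R+p)/T)$. This is the parametric rate for a forecaster who is given the $R$ factors.

\smallskip
\noindent\textit{(b) The minimax rate.}
Without a limit on computation, the optimal trend error is $\rs$ up to logarithms (Theorems~\ref{thm:stat} and~\ref{thm:lower}).

\smallskip
\noindent\textit{(c) A matching computational lower bound.}
Under the bipartite planted clique conjecture, the extra term in $\rp$ is unavoidable (Theorem~\ref{thm:hard}). For example, take $R=1$ and $k=N=\sqrt T$. The optimal error is then about $T^{-1/2}$ for a series treated alone, $T^{-3/4}$ for pooling in polynomial time, and $T^{-1}$ for unrestricted pooling. Here \eqref{eq:old} does not tend to zero.

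\medskip
\noindent{\bf Related Work.}

\textit{mSSA and linear recurrences.}
See~\cite{ssa} for classical SSA. The closest works are~\cite{mssa,samossa}. For one series in white noise, Juditsky and Nemirovski~\cite{jn} developed adaptive filters for unknown recurrences. Ostrovskii~\cite{ost} obtained the denoising rate $\tilde O(k/T)$, with a quadratic dependence on $k$ for one-sided filters. Proposition~\ref{prop:sparse} uses his Christoffel filter. Such methods gain nothing from $N$ when applied series by series. Alquier and Marie~\cite{am} study low-rank trends in a known temporal basis. Online least squares against the Kalman filter~\cite{tp} regresses on all $N$ series, and so fits at least $N^2$ coefficients.

\textit{Sparse PCA.}
With frequencies on the Fourier grid and white noise, offline denoising in our model is sparse low-rank matrix estimation~\cite{ymb}. There the scale $\sqrt N$ is familiar from diagonal thresholding~\cite{jl}. Planted clique reductions for such problems go back to~\cite{br,mw}, and we use the Gaussianization and cloning steps of~\cite{mw,bbh}. Our main task is to show that forecasting is no harder than this special case, although the frequencies may cluster arbitrarily, components may emerge at any time, and the noise spectrum is unknown.

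\textit{Other ingredients.}
Adaptive notch filtering is classical~\cite{nehorai}. To our knowledge, the selection rule and analysis given here are new. Our subspace tracker follows online PCA with spectral bounds~\cite{kl}. Our estimate of the noise spectrum uses the median refinement of Kane, Karmalkar and Price~\cite{kkp}.

\section{Model}\label{sec:model}

Unmarked norms are Euclidean norms of vectors and operator norms of matrices. We write $[n]=\{1,\dots,n\}$, and for convenience take $T$ divisible by four.

\medskip
\noindent{\bf Deterministic Non-Stationary Component.}

\begin{assumption}[Spatial and temporal structure]\label{as:f}
The vectors $f(1),\dots,f(3T)$ have entries bounded by $f_{\max}$ and span a subspace $\cU$ of dimension at most $R$. For some nonzero $(q_0,\dots,q_k)$,
\[
\sum_{j=0}^k q_jf(t+j)=0,\qquad 1\le t\le 3T-k.
\]
\end{assumption}

We may assume $R\le\min(N,k)$. If each $f_n$ is a combination of $R$ factors, each satisfying a recurrence of order $G$, we can take $k=RG$. This is the recurrence form of the model in~\cite{mssa,samossa}. It covers sums of products of polynomials, harmonics and exponentials.

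The assumption extends past the last observation. Some such condition is needed. If it stopped at $2T$, then $q=(1,0,\dots,0)$ would leave the last $k$ values free, forcing error of order $kf_{\max}^2/T$ for every $N$.

\medskip
\noindent{\bf Stochastic Stationary Component.}

\begin{assumption}[Short memory]\label{as:x}
We have $x(t)=\sum_{j\ge0}\Psi_j\eta(t-j)$ with $\Psi_j\in\Rb^{N\times N}$. The variables $\eta_n(t)$ are independent, with mean zero, variance one and sub-gaussian norm at most $K$. For some $\sigma>0$ and $\tau\ge1$,
\[
\sum_{j\ge i}\|\Psi_j\|\le\sigma e^{-i/\tau}\qquad\text{for all }i\ge0.
\]
\end{assumption}

The next assumption is used only to forecast $x$.

\begin{assumption}[Autoregression]\label{as:ar}
We have $x(t)=\sum_{j=1}^pA_jx(t-j)+\Psi_0\eta(t)$ with $p\le T/4$. Each row of $[A_1\cdots A_p]$ is supported on a known set of at most $p$ positions. We put $\alpha=\max_{|z|=1}\|\sum_jA_jz^j\|$.
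\end{assumption}

The independent AR processes of~\cite{samossa} satisfy both assumptions, with $\sigma=\sigma_x$ and $\tau=1/(1-\lambda_\star)$ in that paper's notation. An unrestricted stable $\mathrm{VAR}(d)$ process is the case $p=Nd$.

\medskip
\noindent{\bf Model Implications.}
The letters $c,C$ denote positive constants that depend only on $K$. Put
\[
\ell=\lceil\log_2(4NT(1+f_{\max}/\sigma))\rceil,\qquad \eps=2^{-5\ell}.
\]
The upper bounds assume that, for a sufficiently large $C$,
\begin{equation}\label{eq:size}
T\ge C\tau k\ell^5.
\end{equation}
Except in the statements of theorems, we rescale so that $\sigma=1$.

We identify a sequence $(v_t)$ with $v(z)=\sum_tv_tz^t$, so that filtering is multiplication. We write $[v]_t$ for the coefficient of $z^t$, and $P_t$ for truncation to degrees at most $t$. Integrals are over the unit circle with its uniform probability measure, and $\|\cdot\|_2,\|\cdot\|_\infty$ are the corresponding norms. Let $M=16T$, and let $\Gb$ be the set of $M$-th roots of unity. The \emph{cell} of $\zeta\in\Gb$ is the arc within angle $\pi/M$ of $\zeta$.

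Put $J=10\ell$ and $m=\lfloor T/(104J)\rfloor$. Let $\beta$ be the $J$-fold convolution of the uniform distribution on $\{0,\dots,26m-1\}$. It is supported in $[0,T/4]$. Define two tapers,
\[
w=\beta*\mathbf 1_{[T/2,\,2T]},\qquad w^\circ=\beta*\mathbf 1_{[T/4,\,3T/4]}.
\]
Both take values in $[0,1]$. The first is nondecreasing on $[1,2T]$ and equals one on $[3T/4,2T]$. The second is supported in $[T/4,T]$ and has $\|w^\circ\|_2^2\ge T/4$.

After tapering, a recurrent sequence occupies few frequency cells, whatever its characteristic roots are.

\begin{proposition}[Spectral concentration]\label{prop:sparse}
Let $v_1,\dots,v_{3T}\in\Cb^d$ satisfy a recurrence of order at most $2k$ with complex scalar coefficients, and let $\|v_t\|\le2^{3\ell}$. There is $\Omega\subset\Gb$ with $|\Omega|\le C_0k\ell$ such that $\|\sum_tw_tv_tz^t\|\le\eps$ for every $z$ on the circle outside the cells of $\Omega$. The same holds for $w^\circ$, with the same $\Omega$.
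\end{proposition}

The proof is in Appendix~\ref{app:sparse}.

\section{Algorithm}\label{sec:alg}

The algorithm is given $R,k,\sigma,\tau,f_{\max}$, for which upper bounds suffice. With sufficiently large constants $C_1,C_2$, its thresholds are
\[
\Theta=C_1T(\sqrt N+R)\ell^3,\qquad \theta=C_2(N+k)\ell^{10}.
\]

\noindent\textit{Step 1: Noise spectrum.}
We estimate the total noise spectrum $\gamma(z)=\|\sum_j\Psi_jz^j\|_F^2$ from the training data. Define
\[
I^\circ(\zeta)=\frac{\|\sum_tw^\circ_ty(t)\zeta^t\|^2}{\|w^\circ\|_2^2},\qquad
(Bq)(\zeta)=\int\frac{|w^\circ(z)|^2}{\|w^\circ\|_2^2}\,q(\zeta\bar z)\,dz.
\]
Let $D=\lceil\tau\ell\rceil$, and divide the circle into $400D$ equal arcs with midpoints $z_i$. Start from $\nu=0$ and repeat the following $\ell$ times. Compute the median $m_i$ of $I^\circ-B\nu$ over the grid points of arc $i$. By linear programming, find a real trigonometric polynomial $q$ of degree at most $D$ that minimizes $\max_i|q(z_i)-m_i|$. Replace $\nu$ by $\nu+q$.

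\medskip
\noindent\textit{Step 2: Temporal filter.}
Let $L=100\ell$ and $r_0=1-1/M$. For $\zeta\in\Gb$ and $S\subset\Gb$, define
\[
h_\zeta(z)=\frac1M\,\frac{1+r_0\bar\zeta z}{1-r_0\bar\zeta z},\qquad
a_S=\exp\Big(-L\sum_{\zeta\in S}h_\zeta\Big),\qquad
\phi_S=1-\frac{a_S}{a_S(0)}.
\]
The causal filter $a_S$ has a deep notch at each cell of $S$. Since $\phi_S(0)=0$, the filter $\phi_S$ is a one-step predictor.

Put $\bar y_t=w_ty(t)$. The transform of the filtered data up to time $t$ is
\[
(P_t(a_S\bar y))(\zeta)=\sum_{j\le t}b_jy(j),\qquad b_j=w_j\zeta^j(P_{t-j}a_S)(\zeta).
\]
With $b(z)=\sum_{j\le t}b_jz^j$, define the debiased periodogram
\[
I_t(S,\zeta)=\|(P_t(a_S\bar y))(\zeta)\|^2-\int|b|^2\nu .
\]
Start with $S=\emptyset$. For $t=1,\dots,2T$:
\begin{enumerate}
\item Output the preliminary forecast $g_t=\re[\phi_S\bar y]_t$, and then read $y(t)$.
\item While $S\ne\Gb$ and $\max_{\zeta\in\Gb}I_t(S,\zeta)>2\Theta$, take a maximizer and add to $S$ the point of $\Gb\setminus S$ nearest to it.
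\end{enumerate}
Let $S_t$ be the set at the end of round $t$, with $S_0=\emptyset$.

\medskip
\noindent\textit{Step 3: Spatial projection.}
Maintain a subspace $U\subset\Rb^N$, initially zero, and let $Q$ be the orthogonal projector onto $U^\perp$. Once $g_t$ is available, and while $\|Q[g_1\cdots g_t]\|>4\sqrt\theta$, add a top left singular vector of this matrix to $U$. Then output $\hat f(t)=(I-Q)g_t$.

\medskip
\noindent\textit{Step 4: Autoregression.}
For $t>3T/4$, let $\tilde x(t)$ be $y(t)-\hat f(t)$ with its entries clipped to $[-C_3\sqrt\ell,C_3\sqrt\ell]$, where $C_3$ is a large constant. For each $n$, starting at time $T+1$, forecast $\tilde x_n(t)$ by the online ridge regression of Lemma~\ref{lem:vaw}. The regressors are the lagged entries of $\tilde x$ specified in Assumption~\ref{as:ar}. Call the forecast $\hat x_n(t)$, and output $\hat y(t)=\hat f(t)+\hat x(t)$.

\medskip
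For $t>T$, both forecasts use only $y(1),\dots,y(t-1)$. There are at most $M$ insertions in Step 2 and $N$ in Step 3, so the running time is polynomial in $N,T,\ell$. Here and in the reduction below, we treat real arithmetic, standard linear algebra and Gaussian sampling as exact.

\section{Results}\label{sec:results}

We measure the two errors
\[
\trend=\frac1{NT}\sum_{t=T+1}^{2T}\|\hat f(t)-f(t)\|^2,\qquad
\fore=\frac1{NT}\sum_{t=T+1}^{2T}\big\|\hat y(t)-\E[y(t)\mid y(1),\dots,y(t-1)]\big\|^2 .
\]
The second is the metric of~\cite{samossa}.

\subsection{Forecasting in Polynomial Time}

\begin{theorem}\label{thm:poly}
Let Assumptions~\ref{as:f} and~\ref{as:x} and condition \eqref{eq:size} hold. With probability at least $1-(NT)^{-10}$, the algorithm of Section~\ref{sec:alg} satisfies
\[
\trend\le C\sigma^2\ell^{11}\Big(\frac RT+\frac{Rk}{NT}+\frac k{T\sqrt N}\Big).
\]
If Assumption~\ref{as:ar} also holds, then with the same probability
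\[
\fore\le C\sigma^2\Big((1+\alpha^2)\,\ell^{11}\,\rp+\frac{p\ell^2}{T}\Big).
\]
\end{theorem}

The proof, in Appendices~\ref{app:notch}--\ref{app:poly}, rests on three facts. First, Step 2 only selects points from a fixed set of size $\tilde O(k)$. This holds even though the truncated periodogram of a large trend leaks over the whole circle. Second, the cumulative error of Step 2 on the trend is, up to a constant factor, the energy that its notches remove. Each notch removes only $\tilde O(\sqrt N+R)$, because it is placed as soon as a peak becomes detectable. Third, the noise that passes through the data-dependent filter has squared operator norm $\tilde O(N+k)$, and Step 3 retains only $\tilde O(R)$ of its directions.

\subsection{The Minimax Rate}

\begin{theorem}\label{thm:stat}
There is an exponential-time forecaster for which Theorem~\ref{thm:poly} holds with $\ell^{11}\rp$ replaced by $\ell^{14}\rs$ in both bounds.
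\end{theorem}

The lower bounds hold already for i.i.d.\ $N(0,1)$ noise, where the two forecasting tasks coincide. Let $\mathcal F$ be the class of trends that satisfy Assumption~\ref{as:f} with $f_{\max}=1$.

\begin{theorem}\label{thm:lower}
Let $R\le N$, $2R\le k$ and $T\ge Ck\log(2NT)$. For every forecaster there is $f\in\mathcal F$ such that, in i.i.d.\ $N(0,1)$ noise, $\trend\ge c\,\rs$ with probability at least $c$.
\end{theorem}

The proofs are in Appendices~\ref{app:stat} and~\ref{app:lower}.

\subsection{The Computational Limit}

In the bipartite planted clique problem we observe an $N\times T$ matrix of bits. Under the null hypothesis the bits are independent and fair. Under the alternative, a uniformly random $n_1\times n_2$ submatrix is then set to one.

\begin{conjecture}[{Brennan and Bresler~\cite[Conjecture 2.3]{bb}}]\label{conj}
Let $N$ and $T$ be polynomially related, $n_1=o(\sqrt N)$ and $n_2=o(\sqrt T)$. No randomized polynomial-time test has both error probabilities tending to zero.
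\end{conjecture}

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}. Let $N=\lceil T^a\rceil$, $R=\lceil T^b\rceil$ and $k=2\lceil T^d\rceil$, where the fixed exponents satisfy
\[
a>0,\qquad 0\le b\le a,\qquad b\le d\le b+\tfrac12,\qquad d<1.
\]
Fix $\delta>0$. In i.i.d.\ $N(0,1)$ noise, no randomized polynomial-time forecaster achieves $\trend\le T^{-\delta}\rp$ with probability $1-o(1)$ uniformly over $\mathcal F$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the parameters of~\cite{samossa}, with $k=RG$ and $R\le\sqrt N$,
\[
\rp\asymp\frac RT\Big(1+\frac G{\sqrt N}\Big).
\]
The hard instances in this range consist of $R$ factors of order at most $G$, so the rate is tight in those parameters too. The restriction $d\le b+1/2$ says $G\lesssim\sqrt T$. This is the largest rank that a Page matrix of $T$ observations can have.

\section{Discussion and Limitations}

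The rates separate two costs. Each series pays $(R+p)/T$ for its own loadings and AR coefficients. The cost of the common dynamics is shared, and an efficient algorithm can reduce it by a factor $\sqrt N$ at most. In this sense the factor $N^{-1/2}$ in \eqref{eq:old} is the right one for polynomial time, while the factor $T^{-1/2}$ can be replaced by $T^{-1}$.

Several limitations remain. Theorem~\ref{thm:hard} uses the bipartite conjecture with unequal sides, and we do not derive it from ordinary planted clique. We do not claim that $\rp$ is optimal for $k\gg R\sqrt T$. Our lower bounds concern the trend, and we prove none for the parametric term $p/T$. We have not optimized constants or logarithms, and we report no experiments. Missing observations and stochastic trends of unknown form are outside the model.

\appendix

\section{Proof of Proposition~\ref{prop:sparse}}\label{app:sparse}

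By \eqref{eq:size}, $m>2k$. The solutions of the recurrence on $m$ consecutive times form a subspace of $\Cb^m$ of dimension at most $2k$. Let $\Pi$ be its orthogonal projector. Following~\cite{ost}, put
\[
\chi(z)=\frac1m\sum_{i,j=1}^m\Pi_{ij}z^{i-j}.
\]
On the circle $0\le\chi\le1$, and the average of $\chi$ over $\Gb$ is $\operatorname{tr}\Pi/m\le2k/m$. Hence $\Omega=\{\zeta\in\Gb:\chi(\zeta)>1/8\}$ has at most $16Mk/m\le C_0k\ell$ points.

Extend $v$ by zero. For $m\le t\le3T-m+1$ and each $i\in[m]$, we have $v_t=\sum_j\Pi_{ij}v_{t-i+j}$. Averaging over $i$ gives $[\chi v]_t=v_t$. Iterating gives $[\chi^Jv]_t=v_t$ on $[Jm,3T-Jm]$, which contains the supports of both tapers. Therefore
\[
\sum_tw_tv_tz^t=\int w(z\bar u)\chi(u)^Jv(u)\,du .
\]
Here $|w(z\bar u)|\le3T|\beta(z\bar u)|$ and $\|v(u)\|\le3T2^{3\ell}$.

Let $z$ lie in the cell of some $\zeta\notin\Omega$. If the angle between $u$ and $z$ is at least $1/(4m)$, then $|\beta(z\bar u)|\le(4\pi/26)^J\le2^{-J}$. Otherwise $u$ is within angle $3/(8m)$ of $\zeta$, and Lemma~\ref{lem:bern} gives $\chi(u)\le1/2$. In both cases the integrand has norm at most $9T^22^{3\ell-J}\le\eps$. The same argument applies to $w^\circ$.\qed

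\section{Analysis of the Temporal Filter}\label{app:notch}

This appendix is deterministic. Let $v$ and $\Omega$ be as in Proposition~\ref{prop:sparse}, and put $s_t=w_tv_t$. We run Step 2 on an input $\bar y_t=s_t+e_t$, $t\le2T$, with some $\nu$ and some $\Theta\ge T$.

\begin{proposition}\label{prop:notch}
Suppose that for all $t\le2T$, $S\subset\Gb$ and $\zeta\in\Gb$,
\begin{equation}\label{eq:H}
|I_t(S,\zeta)-\rho^2|\le\rho^2/2+\Theta,\qquad\text{where }\rho=\|(P_t(a_Ss))(\zeta)\|.
\end{equation}
Then
\begin{equation}\label{eq:bias}
\sum_{t\le2T}\|s_t-[\phi_{S_{t-1}}s]_t\|^2\le Ck\ell^7\,\Theta/T.
\end{equation}
Moreover, there is a function $V\ge0$ that depends only on $\Omega$, with $\|V\|_\infty\le C\ell^2$ and $\int V^2\le Ck\ell^8/T$, such that every scalar polynomial $q$ satisfies
\begin{equation}\label{eq:var}
\sum_{t\le2T}|[\phi_{S_{t-1}}q]_t|^2\le C\ell^2\int V^2|q|^2 .
\end{equation}
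\end{proposition}

\subsection{Basic Estimates}

Let $\kappa(z,\zeta)=(1+M|z-\zeta|)^{-1}$. Then
\begin{equation}\label{eq:kernel}
\sum_{\zeta\in\Gb}\kappa(z,\zeta)\le C\ell,\qquad
\int\kappa(z,\zeta)\,dz\le\frac{C\ell}M,\qquad
M\int\kappa(\zeta,z)\kappa(z,\xi)\,dz\le C\ell\,\kappa(\zeta,\xi).
\end{equation}
The first two bounds are harmonic sums. The third follows from the second, because for each $z$ one of the two factors is at most $2\kappa(\zeta,\xi)$.

For $t\le2T$ and a bounded power series $q$,
\begin{equation}\label{eq:dir}
(P_tq)(\zeta)=\int D_t(\zeta\bar z)q(z)\,dz,\qquad D_t(u)=\sum_{j=0}^tu^j,\qquad |D_t(\zeta\bar z)|\le CM\kappa(\zeta,z).
\end{equation}
In particular $\|P_tq\|_\infty\le C\ell\|q\|_\infty$.

On the circle, $\re h_\zeta=(1-r_0^2)/(M|1-r_0\bar\zeta z|^2)$. This function is positive, has integral $1/M$, and is at least $1/(1+\pi^2)>1/11$ on the cell of $\zeta$. Also $|h_\zeta|\le C\kappa(\cdot,\zeta)$. Thus $|a_S|\le1$ everywhere, and $|a_S|\le2^{-9\ell}$ on the cells of $S$. Since $\|s\|_\infty\le2^{4\ell}$, Proposition~\ref{prop:sparse} gives
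\begin{equation}\label{eq:kill}
\|a_Ss\|_\infty\le\eps\qquad\text{whenever }S\supset\Omega.
\end{equation}

Call $S$ \emph{small} if $L|S|/M\le1/2$. By \eqref{eq:size}, $\Omega$ is small. For small $S$, we have $\phi_S=1-e^{-u}$ with $u=L\sum_{\zeta\in S}(h_\zeta-1/M)$ and $\re u\ge-1/2$. Hence
\begin{equation}\label{eq:phi}
a_S(0)\ge\tfrac12,\qquad|\phi_S|\le3,\qquad|\phi_S(z)|\le C\ell\sum_{\zeta\in S}\kappa(z,\zeta).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:notch}}

\noindent{\bf Step 1: All notches lie in a fixed set.}
Consider an insertion in round $t$, with current set $S$ and maximizer $\zeta_*$. Put $r=P_t(a_Ss)$ and $\rho_*=\|r(\zeta_*)\|$. Since $I_t(S,\zeta_*)>2\Theta$, hypothesis \eqref{eq:H} gives $\rho_*^2\ge2\Theta/3$. By maximality, it also gives $\|r(\zeta)\|^2\le3\rho_*^2+4\Theta\le9\rho_*^2$ on $\Gb$. Lemma~\ref{lem:bern} then yields $\|r\|_\infty\le6\rho_*$.

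Let $\psi=\phi_{\Omega\setminus S}$. By \eqref{eq:kill} and \eqref{eq:phi}, the series $(1-\psi)a_Ss=a_{\Omega\cup S}\,s/a_{\Omega\setminus S}(0)$ has sup norm at most $2\eps$. Causality gives $P_t(\psi a_Ss)=P_t(\psi r)$, so $\|r-P_t(\psi r)\|_\infty\le C\ell\eps$. Evaluating at $\zeta_*$ and using \eqref{eq:dir}, \eqref{eq:phi} and \eqref{eq:kernel},
\[
\rho_*\le C\ell^2\rho_*\sum_{\xi\in\Omega\setminus S}\kappa(\zeta_*,\xi)+C\ell\eps .
\]
The last term is at most $\rho_*/2$. So the sum is at least $2c_0/\ell^2$, for a constant $c_0\in(0,1]$.

Let $\zeta'$ be the inserted point. It is the nearest point to $\zeta_*$ outside $S$, so $|\zeta'-\xi|\le2|\zeta_*-\xi|$ for every $\xi\in\Omega\setminus S$. Hence $\zeta'$ belongs to
\[
\Omega^+=\Big\{\zeta\in\Gb:\sum_{\xi\in\Omega}\kappa(\zeta,\xi)\ge c_0/\ell^2\Big\}.
\]
This set contains $\Omega$. By \eqref{eq:kernel}, $|\Omega^+|\le C\ell^3|\Omega|\le Ck\ell^4$, so it is small by \eqref{eq:size}. Every $S_t$ is a subset of $\Omega^+$.

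\medskip
\noindent{\bf Step 2: The residual stays small during an update.}
At the end of round $t-1$, the stopping rule, \eqref{eq:H} and Lemma~\ref{lem:bern} show that $r=P_{t-1}(a_{S_{t-1}}s)$ satisfies $\|r\|_\infty^2\le24\Theta$. For $t=1$ we have $r=0$. Let $q$ be any power series with $\|q\|_\infty\le1$. Since $\phi_\Omega(0)=0$,
\[
P_t(q\,a_{S_{t-1}}\phi_\Omega s)=P_t(q\,\phi_\Omega r).
\]
Also $\|s-\phi_\Omega s\|_\infty\le2\eps$. It follows that
\begin{equation}\label{eq:sup}
\|P_t(q\,a_{S_{t-1}}s)\|_\infty^2\le C\ell^2\Theta .
\end{equation}

\medskip
\noindent{\bf Step 3: The energy identity.}
Put $E_t(S)=\|P_t(a_Ss)\|_2^2$. No forecast uses $S_{2T}$, so we may redefine $S_{2T}=\Omega^+$. Fix $t$, and for $\lambda\in[0,1]$ let
\[
\Gamma=L\sum_{\zeta\in S_t\setminus S_{t-1}}h_\zeta,\qquad r_\lambda=P_t(e^{-\lambda\Gamma}a_{S_{t-1}}s).
\]
Then $\partial_\lambda r_\lambda=-P_t(\Gamma r_\lambda)$. As $P_t$ is an orthogonal projection,
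\[
\partial_\lambda\|r_\lambda\|_2^2=-2\int\re\Gamma(z)\,\|r_\lambda(z)\|^2\,dz .
\]
We have $\re\Gamma\ge0$ and $\int\re\Gamma=L|S_t\setminus S_{t-1}|/M$. Applying \eqref{eq:sup} with $q=e^{-\lambda\Gamma}$ gives
\[
E_t(S_{t-1})-E_t(S_t)\le C\ell^3\,|S_t\setminus S_{t-1}|\,\Theta/T.
\]
Now $\|[a_{S_{t-1}}s]_t\|^2=E_t(S_{t-1})-E_{t-1}(S_{t-1})$. Summing over $t$ and using \eqref{eq:kill},
\[
\sum_{t\le2T}\|[a_{S_{t-1}}s]_t\|^2=E_{2T}(\Omega^+)+\sum_{t\le2T}\big(E_t(S_{t-1})-E_t(S_t)\big)\le\eps^2+Ck\ell^7\Theta/T.
\]
Since $s-\phi_Ss=a_Ss/a_S(0)$ and $a_{S_{t-1}}(0)\ge1/2$, this proves \eqref{eq:bias}.

\medskip
\noindent{\bf Step 4: The time-varying filter.}
Let $d_i=\phi_{S_i}-\phi_{S_{i-1}}=(1-\phi_{S_{i-1}})\phi_{S_i\setminus S_{i-1}}$. By \eqref{eq:phi},
\[
\sum_i|d_i(z)|\le V(z):=C\ell\sum_{\zeta\in\Omega^+}\kappa(z,\zeta).
\]
By \eqref{eq:kernel}, $\|V\|_\infty\le C\ell^2$ and $\int V\le Ck\ell^6/T$, so $\int V^2\le Ck\ell^8/T$.

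We now use the Rademacher--Menshov decomposition. For a dyadic block $A\subset[2T]$, put $d_A=\sum_{i\in A}d_i$. Since $\phi_{S_0}=0$, each $\phi_{S_{t-1}}$ is a sum of at most $C\ell$ of these. Cauchy--Schwarz and Parseval give
\[
\sum_t|[\phi_{S_{t-1}}q]_t|^2\le C\ell\sum_A\int|d_A|^2|q|^2 .
\]
Blocks of one length are disjoint, so their terms $|d_A|^2$ sum to at most $V^2$. There are at most $C\ell$ lengths. This proves \eqref{eq:var}.\qed

\section{Analysis of the Spatial Projection}\label{app:spatial}

Theorem~\ref{thm:stat} needs a more general form of Step 3. Let $Z=H+\Xi\in\Rb^{N\times2T}$, where $\operatorname{rank}H\le R$ and $\|H\|^2\le2^{C\ell}\theta$. A subscript ${\le}t$ selects the first $t$ columns. For each $t$, let $\cP_t$ be a finite family of orthogonal projectors on $\Rb^t$ such that
\begin{equation}\label{eq:family}
\max_{\Pi\in\cP_t}\|\Xi_{\le t}\Pi\|^2\le\theta,\qquad\min_{\Pi\in\cP_t}\|H_{\le t}(I-\Pi)\|^2\le\theta .
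\end{equation}
In round $t$, while some $\Pi\in\cP_t$ has $\|QZ_{\le t}\Pi\|>4\sqrt\theta$, add a top left singular vector of that matrix to $U$. Let $U_t$ and $Q_t$ be the values after round $t$, with $Q_0=I$. Step 3 is the case $\cP_t=\{I\}$.

\begin{lemma}\label{lem:track}
For every $t$, $\dim U_t\le CR\ell$ and $\|Q_tH_{\le t}\|\le6\sqrt\theta$.
\end{lemma}

\begin{proof}
The second claim follows from the stopping rule, \eqref{eq:family} and the triangle inequality.

For the first, put $\delta=\theta/(\theta+\|H\|^2)$. Consider the quadratic form $b\mapsto\|Qb\|^2+\delta\|b\|^2$ on the column space of $H$. Its determinant lies between $\delta^R$ and $2^R$. Suppose an insertion changes $Q$ to $Q'$. Let $v\in\operatorname{range}\Pi$ be the corresponding right singular vector, and put $b=H_{\le t}v$. Then $\|Qb\|>3\sqrt\theta$. Also $Q'Z_{\le t}v=0$, so $\|Q'b\|\le\sqrt\theta$. The form increases nowhere, and its value at $b$ falls from more than $9\theta$ to at most $2\theta$. Its determinant therefore falls by a factor of at least four. This can happen at most $R\log_4(2/\delta)\le CR\ell$ times.
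\end{proof}

\begin{lemma}\label{lem:sum}
If orthogonal projectors $Q'_t$ satisfy $\|Q'_tH_{\le t}\|\le20\sqrt\theta$ for all $t$, then $\sum_t\|Q'_tH_{\cdot t}\|^2\le CR\ell\theta$.
\end{lemma}

\begin{proof}
Let $W_t=\theta I+H_{\le t}H_{\le t}^\top$. Then $\|Q'_tW_t^{1/2}\|^2\le401\theta$, so
\[
\|Q'_tH_{\cdot t}\|^2\le401\theta\,H_{\cdot t}^\top W_t^{-1}H_{\cdot t}\le401\theta\log\frac{\det W_t}{\det W_{t-1}}.
\]
The logarithms sum to at most $R\log(1+\|H\|^2/\theta)\le CR\ell$.
\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Apply Proposition~\ref{prop:sparse} to $v_t=f(t)$. Put $s_t=w_tf(t)$ and $e(z)=\sum_{t\le2T}w_tx(t)z^t$. The set $\Omega$ and the function $V$ are not random.

\subsection{High Probability Events}

For a finitely supported scalar sequence $b$, write $x[b]=\sum_jb_jx(j)$. By Parseval and the symmetry $\gamma(\bar z)=\gamma(z)$, we have $\E\|x[b]\|^2=\int|b|^2\gamma$.

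\begin{lemma}\label{lem:events}
Each of the following holds with probability at least $1-2^{-11\ell}$.
\begin{enumerate}
\item[(i)] $|\langle e(z),e(z')\rangle-\E\langle e(z),e(z')\rangle|\le CT\sqrt N\ell$ for all $z,z'$ on the circle.
\item[(ii)] $\|P_{\cU}e\|_\infty^2\le CTR\ell$, where $P_\cU$ is the orthogonal projector onto $\cU$.
\item[(iii)] $|I^\circ(\zeta)-(B\gamma)(\zeta)|\le C\sqrt N\ell$ for all $\zeta\in\Gb\setminus\Omega$.
\item[(iv)] $\int V^2|u^\top e|^2\le C(N+k)\ell^8$ for all unit vectors $u\in\Rb^N$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\eta\mapsto x$ has norm at most one on square-summable sequences. So $x[b]=A_b\eta$, where $A_b$ has $N$ rows and norm at most $\|b\|_2$. Thus $\langle x[b],x[b']\rangle$ is a quadratic form in $\eta$ with operator norm at most $\|b\|_2\|b'\|_2$ and Frobenius norm at most $\sqrt N\|b\|_2\|b'\|_2$. By Lemma~\ref{lem:hw} with $\lambda=C\ell$, it is within $C\sqrt N\ell\|b\|_2\|b'\|_2$ of its mean.

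A union bound over $\Gb^2$, followed by Lemma~\ref{lem:bern} in each variable, gives (i). A union bound over $\Gb$ gives (iii), because outside $\Omega$ the trend changes the tapered transform by at most $\eps$. For (ii), the map $\eta\mapsto P_\cU e(z)$ has rank at most $R$ and norm at most $\sqrt{2T}$. Apply Lemma~\ref{lem:hw} on $\Gb$, and then Lemma~\ref{lem:bern}.

For (iv), fix $u$. The map $\eta\mapsto V\,u^\top e$ into $L^2$ has norm at most $\|V\|_\infty\le C\ell^2$. Its squared Frobenius norm is at most $2T\int V^2\le Ck\ell^8$. Apply Lemma~\ref{lem:hw} with $\lambda=C(N+\ell)$ on a $\frac12$-net of the sphere of size at most $5^N$.
\end{proof}

We work on these four events from now on.

\subsection{The Noise Spectrum}

\begin{lemma}\label{lem:floor}
Step 1 returns $\nu$ with $\|\nu-\gamma\|_\infty\le C\sqrt N\ell$.
\end{lemma}

\begin{proof}
Let $\gamma_D(z)=\|\sum_{j\le D}\Psi_jz^j\|_F^2$. This trigonometric polynomial has degree at most $D$, is bounded by $N$, and satisfies $\|\gamma-\gamma_D\|_\infty\le2Ne^{-\ell}\le1$.

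Let $d$ be any real trigonometric polynomial of degree at most $D$. By Lemma~\ref{lem:bern}, it varies by at most $\|d\|_\infty/60$ on each arc. Also $\|(1-z)w^\circ\|_2\le2\|\beta\|_2\le Cm^{-1/2}$. So Lemma~\ref{lem:bern}, Cauchy--Schwarz and \eqref{eq:size} give
\[
\|Bd-d\|_\infty\le CD\|d\|_\infty\frac{\|(1-z)w^\circ\|_2}{\|w^\circ\|_2}\le\frac{\|d\|_\infty}{100}.
\]

In a given round, take $d=\gamma_D-\nu$. By \eqref{eq:size}, each arc has more than $2|\Omega|$ grid points. Event (iii) therefore gives
\[
|m_i-d(z_i)|\le C\sqrt N\ell+\|d\|_\infty/30\qquad\text{for all }i.
\]
Since $d$ is feasible in the linear program, $|q(z_i)-d(z_i)|$ is at most twice this bound. Applying the variation bound to $q-d$, we get $\|q-d\|_\infty\le C\sqrt N\ell+\|d\|_\infty/2$. After $\ell$ rounds, $\|\gamma_D-\nu\|_\infty\le C\sqrt N\ell+N2^{-\ell}$.
\end{proof}

\subsection{Forecasting Error of $f$}

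We first verify \eqref{eq:H}. Fix $t,S,\zeta$, and let $r_s$ and $r_e$ be the values at $\zeta$ of $P_t(a_Ss)$ and $P_t(a_Se)$. Then $r_e=x[b]$, with $b$ as in Step 2, and
\[
I_t(S,\zeta)-\|r_s\|^2=2\re\langle r_s,r_e\rangle+\big(\|r_e\|^2-\E\|r_e\|^2\big)+\int|b|^2(\gamma-\nu).
\]
We bound the three terms in turn.
\begin{itemize}
\item Since $P_\cU r_s=r_s$, the first has absolute value at most $\|r_s\|^2/2+2\|P_\cU r_e\|^2$. By \eqref{eq:dir} and (ii), $\|P_\cU r_e\|^2\le CTR\ell^3$.
\item We have $r_e=\int D_t(\zeta\bar z)a_S(z)e(z)\,dz$, and the kernel has $L^1$ norm at most $C\ell$. Expanding the square as a double integral and using (i) bounds the second term by $CT\sqrt N\ell^3$.
\item By \eqref{eq:dir}, $|b_j|\le C\ell$. Lemma~\ref{lem:floor} then bounds the third term by $CT\sqrt N\ell^3$.
\end{itemize}
The events do not depend on $t,S,\zeta$. So \eqref{eq:H} holds for all of them at once, and Proposition~\ref{prop:notch} applies.

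Write $[g_1\cdots g_{2T}]=H+\Xi$, where $H_{\cdot t}=\re[\phi_{S_{t-1}}s]_t$ and $\Xi_{\cdot t}=\re[\phi_{S_{t-1}}e]_t$. The columns of $H$ lie in $\cU$. By \eqref{eq:bias},
\[
\sum_t\|H_{\cdot t}-s_t\|^2\le Ck(\sqrt N+R)\ell^{10}.
\]
In particular $\|H\|^2\le2^{C\ell}$. By \eqref{eq:var} with $q=u^\top e$, and by (iv), $\|\Xi\|^2\le\theta$. So Appendix~\ref{app:spatial} applies with $\cP_t=\{I\}$. Now
\[
\hat f(t)-s_t=(H_{\cdot t}-s_t)-Q_tH_{\cdot t}+(I-Q_t)\Xi_{\cdot t}.
\]
By Lemmas~\ref{lem:track} and~\ref{lem:sum}, the squared norms of the second term sum to at most $CR\ell\theta$. The subspaces $U_t$ increase, so those of the third term sum to at most $\|(I-Q_{2T})\Xi\|_F^2\le CR\ell\theta$. Since $s_t=f(t)$ on $[3T/4,2T]$,
\begin{equation}\label{eq:trend}
\Delta:=\sum_{3T/4<t\le2T}\|\hat f(t)-f(t)\|^2\le C\ell^{11}\big(R(N+k)+k\sqrt N\big).
\end{equation}
This proves the bound on $\trend$.

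\subsection{Forecasting Error of $x$}\label{app:ar}

With probability at least $1-2^{-11\ell}$, every $|x_n(t)|$ with $t\le2T$ is at most $C_3\sqrt\ell$. Clipping can then only reduce the error, so $\delta(t)=\tilde x(t)-x(t)$ satisfies $\sum_t\|\delta(t)\|^2\le\Delta$.

For $t>T$, define
\[
\bar x(t)=\sum_jA_jx(t-j),\quad\xi(t)=\Psi_0\eta(t),\quad u(t)=\hat x(t)-\bar x(t),\quad v(t)=\sum_jA_j\delta(t-j).
\]
Both $u(t)$ and $v(t)$ are determined by the innovations before time $t$. By Parseval, $\sum_t\|v(t)\|^2\le\alpha^2\Delta$, and each row of $[A_1\cdots A_p]$ has norm at most $\alpha$.

Fix $n$ and apply Lemma~\ref{lem:vaw}, with row $n$ as the comparator. Omitting the index $n$ and summing over $T<t\le2T$,
\[
\sum(\xi+\delta-u)^2\le\sum(\xi+\delta-v)^2+\alpha^2+Cp\ell^2 .
\]
Equivalently,
\[
\sum u^2\le\sum v^2+2\sum(\xi+\delta)(u-v)+\alpha^2+Cp\ell^2 .
\]
Each $\xi_n(t)$ is independent of the past and has sub-gaussian norm at most $C$. So for a small constant $c$, the partial sums of $c\{2\xi(u-v)-(u-v)^2/8\}$ exponentiate to a supermartingale. With probability at least $1-2^{-11\ell}$, for all $n$,
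\[
2\sum\xi(u-v)\le\tfrac18\sum(u-v)^2+C\ell .
\]
Also $2\delta(u-v)\le(u-v)^2/8+8\delta^2$. Substituting these bounds gives
\[
\sum u^2\le3\sum v^2+16\sum\delta^2+C(\alpha^2+p\ell^2+\ell).
\]
The conditional mean of $y(t)$ is $f(t)+\bar x(t)$. Summing over $n$, we conclude that
\begin{equation}\label{eq:two}
NT\cdot\fore\le C(1+\alpha^2)\Delta+CN(\alpha^2+p\ell^2+\ell).
\end{equation}
Together with \eqref{eq:trend}, this gives the second bound. The total failure probability is at most $6\cdot2^{-11\ell}\le(NT)^{-10}$.\qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

We reverse the order of the temporal and spatial steps. Exhaustive search finds the subspace, and Step 2 then forecasts each coordinate in it. Keep $s,e,\Omega$ from Appendix~\ref{app:poly}.

For fixed unit vectors $u$ and $b$, the variable $u^\top x[b]$ has sub-gaussian norm at most $C$. This remains true when $x$ is multiplied by the taper. Taking nets in $u$ and $b$ gives the following fact. For a fixed family of $n_0$ projectors of rank at most $r$, and for $X$ the matrix of the plain or tapered noise,
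\begin{equation}\label{eq:net}
\max_\Pi\|X\Pi\|^2\le C(N+r+\log n_0+\ell)
\end{equation}
with probability at least $1-2^{-11\ell}$.

\medskip
\noindent{\bf Step 1: Finding the subspace.}
For each $A\subset\Gb$ with $|A|\le C_0k\ell$, consider the span of the real and imaginary parts of $(\zeta^j)_{j\in[t]}$, $\zeta\in A$. Let $\cP_t$ consist of the projectors onto these spans. Run the procedure of Appendix~\ref{app:spatial} on $Z=[\bar y_1\cdots\bar y_{2T}]$, with $H_{\cdot t}=s_t$ and $\Xi_{\cdot t}=e_t$.

The first condition in \eqref{eq:family} follows from \eqref{eq:net}, as $\log n_0\le Ck\ell^2$. The second holds with $A=\Omega$. Indeed $s_j=M^{-1}\sum_{\zeta\in\Gb}s(\zeta)\zeta^{-j}$, and the terms outside $\Omega$ contribute at most $\eps$. So Lemma~\ref{lem:track} applies.

Recall that $\phi_\Omega(0)=0$, $|\phi_\Omega|\le3$ and $\|s-\phi_\Omega s\|_\infty\le2\eps$. Hence every unit vector $u$ satisfies
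\[
\|P_t(u^\top s)\|_2\le3\|P_{t-1}(u^\top s)\|_2+2\eps .
\]
Thus $\|Q_{t-1}H_{\le t}\|\le20\sqrt\theta$, and Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:miss}
\sum_t\|Q_{t-1}s_t\|^2\le CR\ell\theta .
\end{equation}

\medskip
\noindent{\bf Step 2: Forecasting every direction at once.}
For a unit vector $u$, let $g^u_t$ be the output of Step 2 of the algorithm on the scalar series $u^\top y$. Here we use $\nu=0$ and the threshold $\Theta'=C_4T(1+N/k)\ell^5$, with $C_4$ large. The directions we need depend on the noise, so we bound the error uniformly in $u$.

Expand $(u^\top x(t))_{t\le2T}$ in the unitary Fourier basis of $\Cb^{2T}$. Let $x'$ be the sum of the $k$ largest terms, and let $x''$ be the rest. By \eqref{eq:net}, simultaneously for all $u$, the energy of $x'$ is at most $\theta_0=C(N+k\ell)$. Each coefficient of $x''$ therefore has squared modulus at most $\theta_0/k$.

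We treat $x'$, extended periodically, as part of the trend. The sequence $u^\top f+x'$ satisfies a recurrence of order at most $2k$ and is bounded by $2^{3\ell}$. The remaining tapered noise is $e''(z)=\sum_{t\le2T}w_tx''_tz^t$. Since $w$ is monotone on $[1,2T]$, summation by parts gives $|\sum_{t\le2T}w_tz^t|\le CM\kappa(z,1)$. Summing over the Fourier coefficients of $x''$,
\[
\|e''\|_\infty^2\le CT\ell^2\theta_0/k .
\]
With $\nu=0$, the left side of \eqref{eq:H} is at most $\rho^2/2+3\|P_t(a_Se'')\|_\infty^2$. By \eqref{eq:dir}, this is at most $\rho^2/2+\Theta'$. Proposition~\ref{prop:notch} now gives, for all $u$,
\begin{equation}\label{eq:scalar}
\sum_{3T/4<t\le2T}|g^u_t-u^\top f(t)|^2\le C\Big(\frac{k\ell^7\Theta'}T+\frac{k\ell^{10}}T\|e''\|_\infty^2+\theta_0\Big)\le C(N+k)\ell^{13}.
\end{equation}

\medskip
\noindent{\bf Step 3: Combining.}
Set $\hat f(t)=\sum_ug^u_t\,u$, where $u$ ranges over the orthonormal vectors inserted by the end of round $t-1$. This uses only past observations. At most $CR\ell$ vectors are ever inserted. By \eqref{eq:miss} and \eqref{eq:scalar}, $\Delta\le CR(N+k)\ell^{14}$. Appendix~\ref{app:ar} applies without change, and \eqref{eq:two} gives the bound on $\fore$.\qed

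\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:hard}}\label{app:lower}

Let $\varphi_1,\dots,\varphi_T$ be the real orthonormal Fourier basis of $\Rb^T$, extended periodically. Each $\varphi_j$ is bounded by $\sqrt{2/T}$ and satisfies a recurrence of order at most two. For $\Lambda\in\Rb^{N\times T}$, put $f_\Lambda(t)=\sum_j\Lambda_{\cdot j}\varphi_j(t)$. Then $f_\Lambda\in\mathcal F$ if $\Lambda$ has rank at most $R$, has at most $k/2$ nonzero columns, and $f_\Lambda$ is bounded by one.

In this basis, the two observed periods are two independent copies of $\Lambda+W$, where $W$ has i.i.d.\ $N(0,1)$ entries. The forecasts for the second period give a matrix $\hat\Lambda$ with
\[
\|\hat\Lambda-\Lambda\|_F^2=NT\cdot\trend .
\]

\subsection{Proof of Theorem~\ref{thm:lower}}

Fill either an $N\times R$ block or an $R\times\lfloor k/2\rfloor$ block of $\Lambda$, whichever is larger, with independent random signs. Set the other entries to zero. The number of signs is $n_0\ge cR(N+k)$. By Hoeffding's inequality, $f_\Lambda\notin\mathcal F$ with probability at most $2NTe^{-T/(2k)}$.

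Given the data, the signs are independent. For each sign, any rule errs with at least the conditional probability of the Bayes rule. So the number of sign errors of $\hat\Lambda$ stochastically dominates that of the Bayes rule. The latter is $\mathrm{Binomial}(n_0,p_0)$, where $p_0=\mathbb P(N(0,1)>\sqrt2)$. By the Paley--Zygmund inequality, it exceeds $p_0n_0/2$ with probability at least $p_0/4$.

Each sign error contributes at least one to $\|\hat\Lambda-\Lambda\|_F^2$. For large $C$, the probability that $f_\Lambda\notin\mathcal F$ is below $p_0/8$. Averaging over the signs gives the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

If $b\ge a/2$ or $d-b\le a/2$, then $\rp=O(\rs)$ and Theorem~\ref{thm:lower} applies. So assume $b<a/2<d-b$. Fix $0<\delta'<\min(\delta/4,\,a/2-b)$, and set
\[
n_1=\lceil T^{a/2-\delta'}\rceil,\qquad n_2=\lceil T^{d-b-\delta'}\rceil,\qquad\mu=1/\log T.
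\]
Then $n_1=o(\sqrt N)$ and $n_2=o(\sqrt T)$. Moreover,
\begin{equation}\label{eq:pars}
Rn_2=o(k),\qquad R+\log T=o(\mu^2n_1),\qquad T^{-\delta}NT\,\rp=o(R\mu^2n_1n_2).
\end{equation}
Suppose that a forecaster as in the theorem exists. We use it to build a test for bipartite planted clique.

\medskip
\noindent{\bf Step 1: From bits to Gaussians.}
Put $\mu'=\sqrt3\mu$. Let $\pi_1$ be the law $N(\mu',1)$ conditioned on $[-1/(2\mu'),1/(2\mu')]$. Its density relative to $N(0,1)$ is at most $(1+o(1))e^{1/2}<2$. So $\pi_0=2N(0,1)-\pi_1$, the difference being taken between measures, is also a probability law. Both laws can be sampled by rejection.

Replace each input bit $i$ by an independent sample from $\pi_i$. A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\mu',1)$ up to total variation $e^{-c\log^2T}$. Up to total variation $o(1)$, we obtain $\sqrt3\Lambda_1+W$. Here $\Lambda_1=0$ under the null. Under the alternative, $\Lambda_1=\mu\mathbf 1_{A_1}\mathbf 1_{B_1}^\top$, where $A_1\times B_1$ is the planted block.

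Mix this matrix with two fresh Gaussian matrices, using a $3\times3$ orthogonal matrix with first column $(1,1,1)^\top/\sqrt3$. This gives $Z_i=\Lambda_1+W_i$ for $i=1,2,3$, with independent noises.

\medskip
\noindent{\bf Step 2: The test.}
Draw $R-1$ further independent uniform blocks $A_r\times B_r$ of size $n_1\times n_2$. Put $\Lambda_r=\mu\mathbf 1_{A_r}\mathbf 1_{B_r}^\top$ and $\Lambda=\sum_{r=1}^R\Lambda_r$. Add $\sum_{r\ge2}\Lambda_r$ to $Z_1$ and $Z_2$, and run the forecaster on the corresponding time series. Let $P$ project onto the top $R$ left singular vectors of $\hat\Lambda$. Report a planted clique if some column of $PZ_3$ has squared norm at least $\mu^2n_1/8$.

The matrix $W_3$ is independent of $P$. So with probability $1-o(1)$, all columns of $PW_3$ have squared norm $O(R+\log T)$. By \eqref{eq:pars}, the test is correct under the null with probability $1-o(1)$.

\medskip
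\noindent{\bf Step 3: The alternative.}
The matrix $\Lambda$ has rank at most $R$, and at most $Rn_2\le k/2$ nonzero columns. Each block contributes at most $\mu n_2\sqrt{2/T}=O(T^{-\delta'})$ to an entry of $f_\Lambda$. The probability that some row lies in more than $\log T$ blocks is at most $N(Rn_1/N)^{\log T}=o(1)$. Hence $f_\Lambda\in\mathcal F$ with probability $1-o(1)$.

The matrix $P\hat\Lambda$ is a best rank-$R$ approximation of $\hat\Lambda$. By the forecaster's guarantee and \eqref{eq:pars}, with probability $1-o(1)$,
\begin{equation}\label{eq:rec}
\|(I-P)\Lambda\|_F^2\le4\|\hat\Lambda-\Lambda\|_F^2=o(R\mu^2n_1n_2).
\end{equation}

Call block $r$ \emph{isolated} if at least half of its columns belong to no other block. Call it \emph{missed} if $\|(I-P)\mathbf 1_{A_r}\|^2>n_1/2$. A block with both properties contributes at least $\mu^2n_1n_2/4$ to the left side of \eqref{eq:rec}, through columns that it alone uses. So with probability $1-o(1)$, only $o(R)$ blocks have both properties.

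The forecaster sees the blocks only through their sum, so their joint law with $P$ is invariant under permuting the blocks. Hence block 1 is both isolated and missed with probability $o(1)$. By Markov's inequality, it fails to be isolated with probability at most $2Rn_2/T=o(1)$. Therefore $\|P\mathbf 1_{A_1}\|^2\ge n_1/2$ with probability $1-o(1)$. In that case, each column of $PZ_3$ indexed by $B_1$ has norm at least
\[
\mu\sqrt{n_1/2}-O\big(\sqrt{R+\log T}\big)>\mu\sqrt{n_1/8}.
\]
Both error probabilities of the test tend to zero, which contradicts Conjecture~\ref{conj}.\qed

\section{Helper Lemmas}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
A scalar or vector trigonometric polynomial $q$ of degree at most $n$ satisfies $\|\frac{d}{d\omega}q(e^{i\omega})\|\le n\|q\|_\infty$. In particular, $\|q\|_\infty\le2\max_{\zeta\in\Gb}\|q(\zeta)\|$ when $n\le2T$.
\end{lemma}

The second statement holds because every point is within angle $\pi/M$ of $\Gb$, and $2T\pi/M<1/2$.

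\begin{lemma}[Hanson--Wright inequality~\cite{rv}]\label{lem:hw}
Let $\eta$ have independent coordinates with mean zero, variance one and sub-gaussian norm at most $K$. For a fixed matrix $A$ and $\lambda\ge1$, each of the following holds with probability at least $1-4e^{-\lambda}$:
\[
|\eta^\top A\eta-\E\,\eta^\top A\eta|\le C\big(\|A\|_F\sqrt\lambda+\|A\|\lambda\big),\qquad
\|A\eta\|\le C\big(\|A\|_F+\|A\|\sqrt\lambda\big).
\]
\end{lemma}

Complex matrices are handled through their real and imaginary parts, and Hilbert--Schmidt operators by finite-dimensional approximation.

\begin{lemma}[{Vovk--Azoury--Warmuth forecaster~\cite[Theorem 11.8]{cbl}}]\label{lem:vaw}
Let $z_1,\dots,z_T\in[-Y,Y]^p$ and $o_1,\dots,o_T\in[-Y,Y]$ be arbitrary, and put
\[
\hat o_t=z_t^\top\Big(I+\sum_{j\le t}z_jz_j^\top\Big)^{-1}\sum_{j<t}o_jz_j .
\]
Then for every $a\in\Rb^p$,
\[
\sum_t(o_t-\hat o_t)^2\le\sum_t(o_t-a^\top z_t)^2+\|a\|^2+pY^2\log(1+TY^2).
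\]
\end{lemma}

\end{document}
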